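# Optimal feature thinning for general spectral methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen and Mücke showed that spectral regularization with random features attains the minimax rate $n^{-r/(2r+b)}$ under source and capacity conditions with exponents $r$ and $b$. For smooth targets their theorem requires $n^{2r/(2r+b)}\log n$ features. We show that the same estimators attain the same rate with $O(n^{b(2r\vee1)/(2r+b)})$ features, once the random features are thinned and reweighted using the data. No choice of features achieves a smaller order in the worst case. For $r>1/2$ and $b<1$, this is also polynomially fewer than the known guarantees for leverage score sampling require. The thinning ignores the labels unless $1/2<r\le 1-b/2$. In the interior of that range we determine the optimal exponent for label-free thinning, which is strictly larger.

## 1 Introduction

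A random feature model replaces a kernel, given as an integral, by a sum of $M$ terms (Rahimi and Recht, 2007). The number $M$ determines the size of the model, the cost of a prediction and the cost of a gradient step. One therefore wants the smallest $M$ that preserves the accuracy of the exact kernel method.

For kernel ridge regression (KRR), Rudi and Rosasco (2017) gave sufficient values of $M$ under source and capacity conditions. They also showed that leverage score sampling (Bach, 2017) lowers these values. Wang (2026) extends these guarantees to a wider range of misspecified targets and to heavy-tailed noise. For independent features with strong concentration, Defilippis et al. (2024) found the threshold $n^{(2r+b-1)/(2r+b)}$ for $r\in[1/2,1]$, which agrees with the leverage score bound. Lanthaler and Nelsen (2023) removed the logarithmic factor for $r=1/2$, $b=1$. Nguyen and Mücke (2025, 2026) treated general spectral methods, vector-valued kernels and arbitrary smoothness. Their 2025 paper asks whether data-dependent samplers can reduce the cost further.

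Compressing a pool of random features into a small weighted set was proposed by Agrawal et al. (2019). Hayakawa et al. (2022) use moment matching for the analogous task in kernel quadrature. These works measure kernel approximation or integration error. Quasi-Monte Carlo features (Huang and Huang, 2025) come with learning rates, but they need regularity of the features in their parameter.

**Contribution.** We determine how many features general spectral methods need when the features may be chosen from the data. The assumptions and the estimator are those of Nguyen and Mücke, with sparse probability weights in place of equal weights.

The main case is $r>1/2$, where a constant-factor spectral approximation of the kernel no longer suffices. There we preserve the kernel operator exactly on a hyperbolic cross of eigenvector pairs and control the remainder by a discrepancy argument.

**Table 1.** Exponents $\chi$ for which $M\approx n^{\chi/(2r+b)}$ features give the optimal rate.

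| References | Method, features | $r\le\frac12$ | $\frac12<r\le1$ | $r>1$ | Extra factor |
|---|---|---|---|---|---|
| Nguyen and Mücke | spectral, i.i.d. | $1$ | $1+b(2r-1)$ | $2r$ | $p\log n$ |
| Rudi and Rosasco; Wang | KRR, leverage scores | $b$ | $b+2r-1$ | – | $\log n$ |
| Theorems 1 and 2 (sharp) | spectral, thinned | $b$ | $2rb$ | $2rb$ | none |

Section 2 fixes the setting and Section 3 states the results. Section 4 applies them to tangent kernels. The proofs are in the appendix.

**Notation.** For a positive operator $X$ and $t>0$, put $X_t=X+tI$ and $\mathcal N_X(t)=\operatorname{tr}(XX_t^{-1})$. We write $v\otimes v=\langle\cdot,v\rangle v$ and $[n]=\{1,\dots,n\}$. The norm of $L^2(\rho_X;\mathcal Y)$ is $\|\cdot\|_\rho$. The space $\mathcal Y^n$ carries the norm $\|v\|_n^2=\frac1n\sum_j\|v_j\|^2$, and $\bar f=(f(x_1),\dots,f(x_n))$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on the quantities $r,b,c_b,R,Q,Z,C_\phi$ introduced below.

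## 2 Setup

We observe $n$ independent pairs $(x_j,y_j)$ with law $\rho$ on $\mathcal X\times\mathcal Y$, where $\mathcal Y$ and $L^2(\rho_X;\mathcal Y)$ are separable Hilbert spaces. The target is $g_\rho(x)=\mathbb E[y\mid x]$, and $\mathbf y=(y_1,\dots,y_n)$.

### 2.1 Kernel methods with weighted features

Consider a kernel of the form
$$K_\infty(x,x')=\sum_{i=1}^p\int_\Omega\varphi^{(i)}(x,\omega)\otimes\varphi^{(i)}(x',\omega)\,d\pi(\omega).\tag{2.1}$$
Draw a *pool* $\omega_1,\dots,\omega_N$ i.i.d. from $\pi$, independently of the data, and put $\varphi_a^{(i)}=\varphi^{(i)}(\cdot,\omega_a)$. A probability vector $w\in\mathbb R^N$ defines
$$K_w(x,x')=\sum_{a=1}^Nw_a\sum_{i=1}^p\varphi_a^{(i)}(x)\otimes\varphi_a^{(i)}(x'),\qquad M(w)=\#\{a:w_a>0\}.$$
The RKHS $\mathcal H_w$ consists of the functions $\sum_{a,i}\sqrt{w_a}\,\vartheta_{a,i}\varphi_a^{(i)}$, normed by the least Euclidean norm of a representing $\vartheta$. We call $w$ *label-free* if it is chosen without access to $\mathbf y$.

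### 2.2 Kernel-induced operators and spectral regularization functions

Let $\widehat{\mathcal S}_w:\mathcal H_w\to\mathcal Y^n$ be the map $f\mapsto\bar f$, and let $\widehat\Sigma_w=\widehat{\mathcal S}_w^*\widehat{\mathcal S}_w$. For the uniform weights $w_a=1/N$ we drop the index $w$.

Let $\mathcal S:\mathcal H\to L^2(\rho_X;\mathcal Y)$ be the inclusion, and put $\Sigma=\mathcal S^*\mathcal S$ and $\mathcal L=\mathcal S\mathcal S^*$. The integral operator of $K_\infty$ is $\mathcal L_\infty$. On $\mathcal Y^n$ define
$$G^{(a)}=\sum_i\bar\varphi_a^{(i)}\otimes\bar\varphi_a^{(i)},\qquad A=\frac1N\sum_aG^{(a)},\qquad B=\sum_aw_aG^{(a)},\qquad\Delta=B-A.$$
Then $A=\widehat{\mathcal S}\widehat{\mathcal S}^*$ and $B=\widehat{\mathcal S}_w\widehat{\mathcal S}_w^*$.

The estimator is $f_\lambda^w=\phi_\lambda(\widehat\Sigma_w)\widehat{\mathcal S}_w^*\mathbf y$. It satisfies
$$\bar f_\lambda^w=B\phi_\lambda(B)\mathbf y,\qquad\|f^w_\lambda\|_{\mathcal H_w}=\|B^{1/2}\phi_\lambda(B)\mathbf y\|_n.\tag{2.2}$$
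With $r_\lambda(t)=1-t\phi_\lambda(t)$, we require for $t\in[0,1]$ that
$$|\phi_\lambda(t)|\le\frac{C_\phi}{t+\lambda},\qquad|r_\lambda(t)|\le C_\phi\Big(\frac\lambda{t+\lambda}\Big)^{r\vee1}.\tag{2.3}$$
Every regularization function of qualification at least $r\vee1$, in the sense of Nguyen and Mücke (2025), satisfies (2.3). Examples are gradient descent, the Heavy-Ball method and, for $r\le1$, Tikhonov regularization.

## 3 Main Results

### 3.1 Assumptions and Main Results

**Assumption 1 (Data Distribution).** For all integers $l\ge2$, $\mathbb E[\|y\|^l\mid x]\le\frac12l!Z^{l-2}Q^2$ almost surely. In particular $\|g_\rho(x)\|\le Q$.

**Assumption 2 (Kernel).** The representation (2.1) holds with $\sum_i\|\varphi^{(i)}(x,\omega)\|^2\le1$. Any other bound reduces to this one by rescaling.

**Assumption 3 (Source Condition).** $g_\rho=\mathcal L_\infty^rh$ with $r>0$ and $\|h\|_\rho\le R$.

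**Assumption 4 (Effective Dimension).** $\mathcal N_{\mathcal L_\infty}(t)\le c_bt^{-b}$ for all $t>0$, where $b\in(0,1]$ and $2r+b>1$.

For $\delta\in(0,1)$ set
$$\lambda=n^{-\frac1{2r+b}},\qquad\mu=\lambda^{2r\vee1},\qquad\ell=\log(4np/\delta).$$
With a sufficiently large absolute constant $C_0$, we ask that
$$n\mu\ge C_0p\ell^3,\qquad C_0\ell/\mu\le N\le n.\tag{3.1}$$
Since $n\mu$ is a positive power of $n$, these conditions can be met for all large $n$.

**Theorem 1.** Under Assumptions 1–4 and (3.1), one can construct weights $w$ from the pool and the sample such that
$$M(w)\le\tilde C\,n^{\frac{b(2r\vee1)}{2r+b}}$$
and, with probability at least $1-\delta$, every filter obeying (2.3) satisfies
$$\|g_\rho-f_\lambda^w\|_\rho\le\bar C\,n^{-\frac r{2r+b}}\log\frac2\delta.\tag{3.2}$$
The weights are label-free if $r\le\frac12$ or $r>1-\frac b2$. The constants $\tilde C,\bar C$ do not depend on $n,N,p,\delta$.

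The next result shows that no sampler and no method of fitting the coefficients can use fewer features in order.

**Theorem 2.** Let $r>0$ and $b\in(0,1]$ with $2r+b>1$. There is $c>0$ such that for every $M\ge1$, some problem with $\mathcal Y=\mathbb R$ and $p=1$ satisfies Assumptions 1–4 with $Q=Z=R=1$, $c_b=2$, and
$$\|g_\rho-f\|_\rho\ge c\,M^{-(r\wedge\frac12)/b}$$
for every linear combination $f$ of at most $M$ features $\varphi(\cdot,\omega)$. Hence attaining the rate (3.2) over the whole class requires $M\gtrsim n^{b(2r\vee1)/(2r+b)}$.

Finally we ask whether the labels are needed in the remaining range.

**Theorem 3.** Let $\frac12<r\le1-\frac b2$ and
$$\chi_0=b+\frac{b(2r-1)}{2r+b-1}.$$

(a) Under the hypotheses of Theorem 1, its error bound holds for label-free weights with $M(w)\lesssim n^{\chi_0/(2r+b)}$. At $r=1-\frac b2$, the bound on $M(w)$ carries an additional factor $\log^2n$.

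(b) Suppose $r<1-\frac b2$, and fix $0<\chi'<\chi_0$ and $a_0>0$. There is $\epsilon'>0$ with the following property. For all large $n$ there are scalar features and a finite family of distributions with a common marginal $\rho_X$, satisfying Assumptions 1–4 with absolute constants $Q,Z,R,c_b$. Let a label-free rule, possibly randomized and knowing $\rho_X$, choose probability weights on at most $n^{\chi'/(2r+b)}$ points of $\Omega$ and a parameter $\lambda'\ge n^{-a_0}$. Then for some member of the family, the resulting Tikhonov estimator has error at least $n^{\epsilon'-r/(2r+b)}$ with probability at least $1/25$.

**Discussion.**

- The rate (3.2) is the usual minimax rate (Caponnetto and De Vito, 2007; Blanchard and Mücke, 2018).
- For $r\ge1$, the exponent of $M$ in the theorem of Nguyen and Mücke is multiplied by $b$. For example, $r=2$, $b=\frac14$ gives $n^{4/17}$ features in place of $n^{16/17}\log n$. The factors $p$ and $\log n$ disappear from $M$ for every $b$. The confidence factor improves from $\log^{3r+1}(1/\delta)$ to $\log(2/\delta)$.
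- For $\frac12<r\le1$, the exponent is below that of leverage score sampling by $(2r-1)(1-b)/(2r+b)$. For $r=1$, $b=\frac12$ this means $n^{2/5}$ in place of $n^{3/5}$. The label-free exponent $\chi_0$ is also smaller than $b+2r-1$. For $r\le\frac12$ we recover the familiar order of the effective dimension.
- For $\frac12<r<1-\frac b2$ we have $\chi_0>2rb$. Tikhonov regularization satisfies (2.3) in this range, so Theorem 1 cannot hold there with label-free weights.
- The saving is in the size of the model that is trained, stored and evaluated. The pool, of size about $n^{(2r\vee1)/(2r+b)}\log n$, must still be processed once. This takes polynomially many steps, each consisting of linear algebra and a one-dimensional minimization. We do not claim that it is cheaper than one training run on the pool.

## 4 Application to Neural Operators

Nguyen and Mücke (2025) show that the tangent kernels of two-layer networks and neural operators have the form (2.1). There, $\omega$ is the initialization of one neuron, and $p$ is essentially its number of parameters.

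The kernel $K_w$ is the tangent kernel of the network in which neuron $a$ is scaled by $\sqrt{w_a}$ instead of $N^{-1/2}$. That network has width $M(w)$. Running $\lceil1/\lambda\rceil$ gradient steps of size one on its linearization corresponds to the filter $\phi_\lambda(t)=\sum_{j<\lceil1/\lambda\rceil}(1-t)^j$, which satisfies (2.3).

Under the hypotheses of Theorem 1, the linearized network therefore attains (3.2) at width $O(n^{b(2r\vee1)/(2r+b)})$. We make no claim about the nonlinear training dynamics at this width.

## 5 Conclusion

When features may be selected from the data, the worst-case feature complexity of spectral methods is of order $n^{b(2r\vee1)/(2r+b)}$. For weights that must serve all such methods, the labels change the exponent exactly when $\frac12<r<1-\frac b2$. Faster thinning, adaptation to $r$ and $b$, and the logarithm in Theorem 3(a) remain open. We have not treated $b=0$ or $2r+b\le1$.

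## References

- R. Agrawal, T. Campbell, J. Huggins, T. Broderick (2019). Data-dependent compression of random features for large-scale kernel approximation. AISTATS.
- A. Aleksandrov, V. Peller (2010). Operator Hölder–Zygmund functions. *Adv. Math.*
- F. Bach (2017). On the equivalence between kernel quadrature rules and random feature expansions. *JMLR*.
- J. Batson, D. Spielman, N. Srivastava (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.*
- G. Blanchard, N. Mücke (2018). Optimal rates for regularization of statistical inverse learning problems. *Found. Comput. Math.*
- A. Caponnetto, E. De Vito (2007). Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*
- M. Cohen, J. Nelson, D. Woodruff (2016). Optimal approximate matrix product in terms of stable rank. ICALP.
- L. Defilippis, B. Loureiro, T. Misiakiewicz (2024). Dimension-free deterministic equivalents and scaling laws for random feature regression. arXiv:2405.15699.
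- O. Friedland (2026). Variational sparsification, functional Helly theorems, and distance to the cube. arXiv:2610.36917.
- S. Hayakawa, H. Oberhauser, T. Lyons (2022). Positively weighted kernel quadrature via subsampling. NeurIPS.
- Y. Huang, Z. Huang (2025). Randomized quasi-Monte Carlo features for kernel approximation. arXiv:2503.06041.
- S. Lanthaler, N. Nelsen (2023). Error bounds for learning with vector-valued random features. NeurIPS.
- L. C. Lau, R. Wang, H. Zhou (2024). Spectral sparsification by deterministic discrepancy walk. arXiv:2408.06146.
- J. Lin, V. Cevher (2018). Optimal convergence for distributed learning with stochastic gradient methods and spectral algorithms. arXiv:1801.07226.
- M. Nguyen, N. Mücke (2025). Random feature approximation for general spectral methods. arXiv:2506.16283.
- M. Nguyen, N. Mücke (2026). Random features for operator-valued kernels: bridging kernel methods and neural operators. arXiv:2603.00971.
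- I. Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*
- I. Pinelis, A. Sakhanenko (1986). Remarks on inequalities for large deviation probabilities. *Theory Probab. Appl.*
- A. Rahimi, B. Recht (2007). Random features for large-scale kernel machines. NeurIPS.
- V. Reis, T. Rothvoss (2020). Linear size sparsifier and the geometry of the operator norm ball. SODA.
- A. Rudi, L. Rosasco (2017). Generalization properties of learning with random features. NeurIPS.
- R. Schapire, Y. Freund, P. Bartlett, W. S. Lee (1998). Boosting the margin. *Ann. Statist.*
- C. Wang (2026). On the optimality of random features under general conditions: misspecified cases and robust learning. arXiv:2610.18333.

## A Appendix

Appendix I proves the three theorems. It uses the deterministic inequalities of Appendix II and the concentration results of Appendix III.

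Write $\Lambda=\log(2/\delta)$, $\varepsilon=\mathbf y-\bar g_\rho$, $P_t=\mathbf 1_{(t,\infty)}(A)$ and $P_t^\perp=I-P_t$. We repeatedly use
$$\|A\|\le1,\quad\operatorname{rank}P_t\le2\mathcal N_A(t),\quad\tfrac1n\le\mu\le\lambda\le1,\quad\lambda^r\mu^{-1/2}\ge1,\quad\lambda^{-b}/n=\lambda^{2r}.$$

### A.1 Appendix I

We first transfer the assumptions to the observable operator $A$.

**Proposition A.1.** Let $c'=64c_b+18$. With probability at least $1-3\delta$,
$$\mathcal N_A(t)\le c't^{-b}\quad\text{for all }t\in[\mu,1],\tag{A.1}$$
and some $f^*\in\mathcal H$ satisfies
$$\|g_\rho-f^*\|_\rho+\|\bar g_\rho-\bar f^*\|_n\lesssim\lambda^r,\qquad\|f^*\|_{\mathcal H}\lesssim\lambda^r\mu^{-1/2},\qquad\|A_\lambda^{-r}\bar f^*\|_n\lesssim1.\tag{A.2}$$

*Proof.* Apply Proposition A.8 to the pair $(\mathcal L_\infty,\mathcal L)$ and, conditionally on the pool, to $(\Sigma,\widehat\Sigma)$. Since $\mathcal N_{\mathcal L}=\mathcal N_\Sigma$ and $\mathcal N_{\widehat\Sigma}=\mathcal N_A$, part (ii) gives (A.1). Part (iii) with $s=r$ gives $\|\mathcal L_\lambda^{-r}g_\rho\|_\rho\lesssim1$.

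Put $f^*=\mathcal S^*\eta(\mathcal L)g_\rho$ with $\eta(t)=t^{-1}\mathbf 1_{t>\lambda}$. By spectral calculus,
$$\|g_\rho-f^*\|_\rho\le(2\lambda)^r\|\mathcal L_\lambda^{-r}g_\rho\|_\rho,\qquad\|\Sigma_\lambda^{1/2-r}f^*\|_{\mathcal H}\le\sqrt2\,\|\mathcal L_\lambda^{-r}g_\rho\|_\rho.$$
Hence $\|f^*\|_{\mathcal H}\lesssim\|\Sigma_\lambda^{r-1/2}\|\lesssim\lambda^r\mu^{-1/2}$. Part (iii) with $s=r-\frac12$ gives
$$\|A_\lambda^{-r}\bar f^*\|_n=\|\widehat{\mathcal S}\,\widehat\Sigma_\lambda^{-r}f^*\|_n\le\|\widehat\Sigma_\lambda^{1/2-r}f^*\|_{\mathcal H}\lesssim1.$$

The function $f^*$ is independent of the sample, and $\|f^*(x)\|\le\|f^*\|_{\mathcal H}$. By Proposition A.7(a), with probability at least $1-\delta$,
$$\|\bar g_\rho-\bar f^*\|_n^2\le2\|g_\rho-f^*\|_\rho^2+2(Q+\|f^*\|_{\mathcal H})^2\ell/n.$$
By (3.1), the right side is $\lesssim\lambda^{2r}$. ∎

The next proposition constructs the label-free weights. It is deterministic.

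**Proposition A.2.** Assume (A.1). There are weights $w$, constructed from $G^{(1)},\dots,G^{(N)}$, such that
$$A_\lambda\preceq2B_\lambda,\qquad\mathcal N_B(\lambda)\lesssim\lambda^{-b},\qquad\lambda^{r\vee1}\|B_\lambda^{-(r\vee1)}A_\lambda^r\|\lesssim\lambda^r,\tag{A.3}$$
and
$$M(w)\lesssim\begin{cases}\mu^{-b}&r\le\frac12\text{ or }r>1-\frac b2,\\ \lambda^{-\chi_0}&\frac12<r<1-\frac b2,\\ \lambda^{-\chi_0}\log^2n&\frac12<r=1-\frac b2.\end{cases}$$

*Proof. Scales.* Put
$$\sigma=\lambda^{r\vee1},\qquad\theta=\min\{(2r-1)^+,1\},\qquad\gamma=\theta+b,$$
so that $\mu=\sigma^{1+\theta}$. Let $t_j=2^{-j}$ and $s_j=\mu t_j^{-\gamma}$. Let $J\ge0$ be the largest index with $s_J\le\sigma$. Then $s_J\ge\sigma/4$ and $\sigma\le\sigma^{\theta/\gamma}\le t_J\le2\sigma^{\theta/\gamma}$.

The projections $\Pi_j=P_{t_{j+1}}-P_{t_j}$ for $j<J$, together with $\Pi_J=P_{t_J}^\perp$, are mutually orthogonal and sum to $I$. For $0\le j\le J$ define
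$$k_j=(s_jt_j)^{-b}=\mu^{-b}t_j^{b(\gamma-1)},\qquad W=\sum_{j=0}^J\sqrt{k_j},\qquad\alpha_j=\sqrt{k_j}/W.$$
Put $k=\lceil CW^2\rceil$ with a large constant $C$. Note that $W^2\ge k_0=\mu^{-b}\ge\sigma^{-b}$.

*Construction.* Impose the linear equations
$$P_{s_j}\Delta\Pi_j=0\ \ (j<J),\qquad\operatorname{tr}(A_\lambda^{-1}\Delta)=0,\qquad\text{and, if }r>1,\ \ P_\sigma\Delta P_\sigma=0.$$
For $r>1$ we have $\sigma^{-2b}=k_0$. By (A.1), the number of scalar equations is therefore $\lesssim\sum_jk_j\le W^2$. Define
$$Tv=\frac1{\sqrt2}\Big(A_\sigma^{-1/2}v,\ \big(\sqrt{\alpha_j(s_j/\sigma)^b}\,A_{s_j}^{-1/2}v\big)_{0\le j\le J}\Big).$$
Then $\|TAT^*\|\le1$ and $\operatorname{tr}(TAT^*)\le c'\sigma^{-b}$.

Proposition A.6 gives weights that satisfy the equations, with $M(w)\le64k$ and $\|T\Delta T^*\|^2\lesssim\sigma^{-b}/k$. Reading off blocks, for $C$ large enough,
$$\|A_\sigma^{-1/2}\Delta A_\sigma^{-1/2}\|\le\frac12,\qquad\|A_{s_j}^{-1/2}\Delta A_\sigma^{-1/2}\|^2\lesssim\frac{s_j^{-b}}{\alpha_jk}.$$
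Since $\sigma\le\lambda$, the first bound gives $A_\lambda\preceq2B_\lambda$. The trace equation then gives $\mathcal N_B(\lambda)\le2\operatorname{tr}(BA_\lambda^{-1})=2\mathcal N_A(\lambda)$.

*The remainder.* Let $Y=\sigma^{1/2}A_\sigma^{-1/2}\Delta A_\sigma^{(\theta-1)/2}$. By the imposed equations,
$$Y\Pi_j=U_j\,\big(A_{s_j}^{-1/2}\Delta A_\sigma^{-1/2}\big)\,A_\sigma^{\theta/2}\Pi_j,$$
where $U_j=\sigma^{1/2}A_\sigma^{-1/2}P_{s_j}^\perp A_{s_j}^{1/2}$ for $j<J$ and $U_J=\sigma^{1/2}A_\sigma^{-1/2}A_{s_J}^{1/2}$.

For every $j$ we have $\|U_j\|^2\le4s_j$ and $\|A_\sigma^{\theta/2}\Pi_j\|^2\le2t_j^\theta$. Since $s_j^{1-b}t_j^\theta=\mu k_j$,
$$\|Y\|^2\le\sum_j\|Y\Pi_j\|^2\lesssim\frac\mu k\sum_j\frac{k_j}{\alpha_j}=\frac{\mu W^2}k\le\mu.$$
The last claim of (A.3) now follows in three cases.

- *Case $r\le\frac12$.* Proposition A.5(a) gives $\lambda\|B_\lambda^{-1}A_\lambda^r\|\le\lambda^r\|B_\lambda^{-r}A_\lambda^r\|\le(2\lambda)^r$.
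- *Case $\frac12<r\le1$.* Here $\sigma=\lambda$ and
$$\lambda B_\lambda^{-1}A_\lambda^r=\lambda A_\lambda^{r-1}-(\lambda^{1/2}B_\lambda^{-1/2})(B_\lambda^{-1/2}A_\lambda^{1/2})Y.$$
The norm is at most $\lambda^r+\sqrt2\|Y\|\lesssim\lambda^r$.
- *Case $r>1$.* Here $\theta=1$ and $P_\sigma\Delta P_\sigma=0$. Thus $\|\Delta\|\le2\|P_\sigma^\perp\Delta\|\le2\sqrt2\|Y\|\lesssim\lambda^r$. By Proposition A.5(b), $\|B_\lambda^{-r}A_\lambda^r\|\le1+\lambda^{-r}\|A_\lambda^r-B_\lambda^r\|\lesssim1$.

*Counting.* If $\theta=0$, then $J=0$ and $W^2=\mu^{-b}$. Suppose $\theta>0$.

- For $\gamma>1$, the $k_j$ decrease geometrically, so $W^2\lesssim\mu^{-b}$.
- For $\gamma<1$, they increase geometrically, so $W^2\lesssim k_J\lesssim\sigma^{-b(1+\theta/\gamma)}=\lambda^{-\chi_0}$.
- For $\gamma=1$, we have $W^2=(J+1)^2\mu^{-b}$, with $J\lesssim\log n$ and $\mu^{-b}=\lambda^{-\chi_0}$. ∎

We now bound the error on the sample, first for these weights and then for weights that use the labels.

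**Proposition A.3.** Assume (A.2), (A.3) and $\|B^{1/2}B_\lambda^{-1/2}\varepsilon\|_n\lesssim\lambda^r\Lambda$. Then
$$\|\bar f_\lambda^w-\bar f^*\|_n\lesssim\lambda^r\Lambda,\qquad\|f_\lambda^w\|_{\mathcal H_w}\lesssim\lambda^r\mu^{-1/2}\Lambda.\tag{A.4}$$

*Proof.* Put $e=\mathbf y-\bar f^*$. Then $\|B^{1/2}B_\lambda^{-1/2}e\|_n\lesssim\lambda^r\Lambda$. By (2.2),
$$\bar f_\lambda^w-\bar f^*=B\phi_\lambda(B)e-r_\lambda(B)\bar f^*.$$
By (2.3), the first term has norm $\lesssim\lambda^r\Lambda$. The second has norm at most
$$C_\phi\lambda^{r\vee1}\|B_\lambda^{-(r\vee1)}A_\lambda^r\|\,\|A_\lambda^{-r}\bar f^*\|_n\lesssim\lambda^r.$$
Likewise,
$$\|f_\lambda^w\|_{\mathcal H_w}\lesssim\lambda^{-1/2}\|B^{1/2}B_\lambda^{-1/2}e\|_n+\|B_\lambda^{-1/2}\bar f^*\|_n.$$
The last term is at most $\sqrt2\|A_\lambda^{-1/2}\widehat{\mathcal S}f^*\|_n\le\sqrt2\|f^*\|_{\mathcal H}$. Since $\mu\le\lambda$, the claim follows. ∎

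**Proposition A.4.** Let $\frac12<r\le1$ and assume (A.1). From $G^{(1)},\dots,G^{(N)}$ and $\mathbf y$ one can construct weights with $M(w)\lesssim\mu^{-b}$ and the following property. If (A.2) holds and $\|A^{1/2}A_\lambda^{-1/2}\varepsilon\|_n\lesssim\lambda^r\Lambda$, then (A.4) holds.

*Proof.* Here $\sqrt\mu=\lambda^r$. Put
$$u_1=A_\lambda^{-1}\mathbf y,\qquad u_2=A_\lambda^{-1}Au_1,\qquad\kappa_i=\|A^{1/2}u_i\|_n.$$
Apply Proposition A.6 with the equations $P_\mu\Delta u_i=0$ for $i=1,2$, with $k=\lceil C\mu^{-b}\rceil$, $\tau=c'+2$, and
$$Tv=\tfrac1{\sqrt3}\big(\mu^{b/2}A_\mu^{-1/2}v,\ \langle v,u_1\rangle_n/\kappa_1,\ \langle v,u_2\rangle_n/\kappa_2\big).$$
If $\kappa_i=0$, then every $G^{(a)}u_i$ vanishes and we omit that coordinate.

For large $C$ we obtain $\|T\Delta T^*\|\le\mu^{b/2}/3$. Its blocks give $\|A_\mu^{-1/2}\Delta u_i\|_n\le\kappa_i$ and $\langle\Delta u_1,u_1\rangle_n\le\kappa_1^2$. As $\Delta u_i=P_\mu^\perp\Delta u_i$, it follows that
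$$\|\Delta u_i\|_n\le\sqrt2\lambda^r\kappa_i,\qquad\|B^{1/2}u_1\|_n\le\sqrt2\kappa_1.$$

Let $e=\mathbf y-\bar f^*$. The hypotheses give
$$\|A^{1/2}A_\lambda^{-1/2}e\|_n\lesssim\lambda^r\Lambda,\qquad\lambda\|A_\lambda^{-1}\bar f^*\|_n\lesssim\lambda^r,\qquad\|A_\lambda^{-1/2}\bar f^*\|_n\lesssim1.$$
Inserting $\mathbf y=\bar f^*+e$ into the definitions of $u_1$ and $u_2$ yields
$$\kappa_2\le\kappa_1\lesssim\Lambda,\qquad\|Au_1-\bar f^*\|_n\lesssim\lambda^r\Lambda,\qquad\lambda\|u_2\|_n\lesssim\lambda^r\Lambda.$$

Put $\zeta=\lambda\phi_\lambda-r_\lambda$. Then $|\zeta(t)|\le2C_\phi\lambda/(t+\lambda)$ and $t\phi_\lambda(t)(t+\lambda)=t+t\zeta(t)$. We also have $\mathbf y=B_\lambda u_1-\Delta u_1$ and $Bu_1=B_\lambda u_2+\Delta(u_1-u_2)$. Therefore
$$\bar f_\lambda^w=Au_1+r_\lambda(B)\Delta u_1+\zeta(B)B_\lambda u_2+\zeta(B)\Delta(u_1-u_2).$$
Each of the last three terms has norm $\lesssim\lambda^r\Lambda$, which proves the first bound in (A.4). For the second, (2.2) and (2.3) give
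$$\|f_\lambda^w\|_{\mathcal H_w}\lesssim\|B^{1/2}u_1\|_n+\lambda^{-1/2}\|\Delta u_1\|_n\lesssim\Lambda.\qquad∎$$

**Proof of Theorems 1 and 3(a).** For Theorem 1 with $\frac12<r\le1-\frac b2$, take the weights of Proposition A.4. In all other cases take those of Proposition A.2. If (A.1) fails, put $w=(1,0,\dots,0)$. The bounds on $M(w)$ then always hold, and $w$ does not depend on the filter.

Proposition A.9 supplies the required noise bound. We apply it to the uniform weights in the first case and to $w$ in the other cases. Thus (A.2), (A.4) and Proposition A.10 hold together with probability at least $1-5\delta$.

By Cauchy–Schwarz, every $f\in\mathcal H_w$ has an expansion in the $\varphi_a^{(i)}$ whose coefficients have $\ell_1$ norm at most $\sqrt p\,\|f\|_{\mathcal H_w}$. The same holds in $\mathcal H$. Proposition A.10 and (3.1) give
$$\|f_\lambda^w-f^*\|_\rho^2\lesssim\|\bar f_\lambda^w-\bar f^*\|_n^2+\frac{p\ell^3}n\big(\|f_\lambda^w\|_{\mathcal H_w}+\|f^*\|_{\mathcal H}\big)^2\lesssim\lambda^{2r}\Lambda^2.$$
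Combine this with $\|g_\rho-f^*\|_\rho\lesssim\lambda^r$ and replace $\delta$ by $\delta/5$. ∎

**Proof of Theorem 2.** In both examples below, $\rho_X$ and $\pi$ are uniform, $y\in\{\pm1\}$ has conditional mean $g_\rho$, and $\beta^2=D^{1-1/b}\le1$. We use the bound $\mathcal N_X(t)\le t^{-b}\operatorname{tr}X^b$.

*Case $r\ge\frac12$.* Let $D=2M$, $\mathcal X=\{\pm1\}^D$, $\Omega=[D]$ and $\varphi(x,a)=\frac12(1+\beta x_a)$.

The function $\psi=\frac1D\sum_a\varphi(\cdot,a)$ is an eigenfunction of $\mathcal L_\infty$ with eigenvalue $\frac14(1+\beta^2/D)$. The other $D-1$ nonzero eigenvalues equal $\frac14D^{-1/b}$. Hence $\operatorname{tr}\mathcal L_\infty^b\le2$, and $g_\rho=4^{-r}\psi$ satisfies the assumptions.

At least $D/2$ indices $a$ are unused by $f$. For each of them, $x_a$ is orthogonal to $f$, while $\langle g_\rho,x_a\rangle_\rho=4^{-r}\beta/(2D)$. Bessel's inequality gives $\|g_\rho-f\|_\rho^2\ge4^{-2r}D^{-1/b}/8$.

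*Case $r<\frac12$.* Take $D=4^m\in[2M,8M)$, $\mathcal X=\Omega=\{0,1\}^{2m}$ and $\varphi(x,a)=\beta(-1)^{a\cdot x}$. Then $\mathcal L_\infty=D^{-1/b}I$ and $\operatorname{tr}\mathcal L_\infty^b=1$.

Let $g_\rho=D^{-r/b}h$ with $h(x)=(-1)^{x_1x_2+\dots+x_{2m-1}x_{2m}}$. All Walsh coefficients of $h$ have modulus $D^{-1/2}$, and $f$ misses at least half of them. Thus $\|g_\rho-f\|_\rho^2\ge D^{-2r/b}/2$. ∎

**Proof of Theorem 3(b).** Put $\theta=2r-1$ and $\gamma=\theta+b<1$. We may assume $\chi'\ge b$. Fix $\epsilon\in(0,\theta/2)$ so small that $b\big(1+\epsilon+(\theta-2\epsilon)/\gamma\big)>\chi'$. Let
$$M=\lceil\lambda^{-\chi'}\rceil,\qquad D=\lceil\lambda^{-b(1+\epsilon)}\rceil,\qquad d\asymp\lambda^{-b(\theta-2\epsilon)/\gamma},$$
where $d$ is a power of two. The ratios $1/d$, $d/M$, $d/D$, $D/n$ and $M/(dD)$ all tend to zero polynomially in $n$.

*Step 1: the problem.* Let $\mathcal X$ be the disjoint union of a set of $d$ points and a set of $D$ points. Each part has mass $\frac12$, spread uniformly. Let $U$ and $V$ be the spaces of functions supported on the respective parts.

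A Hadamard matrix gives an orthonormal basis $e_1,\dots,e_d$ of $U$ with $|e_i|\le\sqrt2$. Let $\pi$ be uniform on $\Omega=[d]\times[2M]$. Draw independent vectors $\tilde v_{ij}\sim N(0,I/D)$ in $(V,\|\cdot\|_\rho)$, and put
$$v_{ij}=\tilde v_{ij}-\frac1{2M}\sum_{j'}\tilde v_{ij'},\qquad\varphi_{ij}=\alpha e_i+\beta v_{ij},\qquad\alpha^2=d^{1-1/b},\quad\beta^2=D^{1-1/b}.$$
The values of $\tilde v_{ij}$ are $N(0,2)$, and $\alpha,\beta$ are polynomially small. Hence $|\varphi_{ij}|\le1$ for all $i,j$ with probability tending to one.

Each of the $(2M)^d$ Gaussian matrices $(\tilde v_{1j_1},\dots,\tilde v_{dj_d})$ has norm at most $3$, except with probability $e^{-D/2}$. So with probability tending to one they all do. By convexity, for all probability vectors $q_{i\cdot}$,
$$\text{the matrix with columns }\textstyle\sum_jq_{ij}v_{ij}\text{ has norm at most }6.\tag{A.5}$$
In particular $\|v_{ij}\|_\rho\le6$.

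By the centering, $\mathcal L_\infty$ is the direct sum of $d^{-1/b}I_U$ and an operator on $V$ of trace at most $36\beta^2$. By concavity, $\operatorname{tr}\mathcal L_\infty^b\le1+D^{1-b}(36\beta^2)^b\le37$. The targets are
$$g_\xi=\kappa\sum_i\xi_ie_i,\qquad\kappa=d^{-r/b-1/2},\quad\xi\in\{\pm1\}^d,$$
observed with standard Gaussian noise. They satisfy $\|\mathcal L_\infty^{-r}g_\xi\|_\rho=1$ and $|g_\xi|\le\sqrt2$. Thus the assumptions hold with absolute constants.

Call the empirical measure of the inputs *regular* if it is within a factor $2$ of $\rho_X$ at every point. By Chernoff's bound this has probability tending to one. For a regular measure, we regard $\langle\cdot,\cdot\rangle_n$ as an inner product on $U\oplus V$ and form tensor products with respect to it. The spaces $U$ and $V$ remain orthogonal.

*Step 2: a dichotomy valid for all weights.* A *configuration* consists of:

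- a regular empirical measure;
- nonempty sets $S_i\subset[2M]$ with $|S_i|\le M$ and $\sum_i|S_i|\le2M$;
- probability vectors $q_{i\cdot}$ on $S_i$, and numbers $z_{ij}\in[0,n^{a_0}]$ for $j\in S_i$.

For a configuration, define $v_i$, $\Gamma$ and $F:\mathbb R^d\to(V,\|\cdot\|_n)$ by
$$v_i=\sum_{j\in S_i}q_{ij}v_{ij},\quad\Gamma=\beta^2\sum_{i}\sum_{j\in S_i}z_{ij}(v_{ij}-v_i)\otimes(v_{ij}-v_i),\quad F\sigma=(I+\Gamma)^{-1}\sum_i\sigma_iv_i.$$
By (A.5), $\|F\|\le9$. We claim that, with probability tending to one, every configuration satisfies at least one of the following:

1. $\Gamma$ has more than $D/2$ eigenvalues larger than $1$.
2. $\|F\|_{HS}\ge d/(40\sqrt M)$.

First fix a configuration, and let $m_i$ be the unweighted mean of $v_{ij}$ over $j\in S_i$. The $m_i$ are independent Gaussian vectors with covariance $(\frac1{|S_i|}-\frac1{2M})I/D$. They are uncorrelated with all differences $v_{ij}-m_i$, $j\in S_i$, and hence independent of them. Condition on these differences, which determine $\Gamma$ and each $v_i-m_i$.

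Suppose that at least $D/2$ eigenvalues of $\Gamma$ on $V$ are at most $2$, and let $\Pi$ be the corresponding spectral projection. At least $d/2$ indices satisfy $|S_i|\le4M/d$. For these indices, the $\Pi v_i$ form a Gaussian vector of dimension at least $dD/4$. Its covariance with respect to $\langle\cdot,\cdot\rangle_n$ is at least $\frac d{16MD}I$.

By Anderson's inequality and the bound $\mathbb P(\chi_m^2\le m/2)\le e^{-m/16}$,
$$\|F\|_{HS}^2\ge\frac19\sum_i\|\Pi v_i\|_n^2\ge\frac{d^2}{34^2M}$$
except with probability $e^{-dD/64}$.

Now take a union bound over the configurations whose $q_{ij}$ and $z_{ij}$ are multiples of $n^{-a_1}$, for a large fixed integer $a_1$. There are $\exp(O((M+D)\log n))=e^{o(dD)}$ of them. On the event (A.5), every configuration can be rounded to one of these, changing $\Gamma$ and $F$ by at most $1/n$ in Hilbert–Schmidt norm. Since $d/\sqrt M\ge n^{-1/2}$, the claim follows.

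Fix a realization of the features that has all the properties above.

*Step 3: the error.* Draw $\xi$ uniformly. Condition on regular inputs and on the rule's choice $(w,\lambda')$. These are independent of $\xi$ and of the noise.

Let $S_i$ be the support of $w_{i\cdot}$, and put $z_{ij}=w_{ij}/\lambda'$ and $q_{ij}\propto w_{ij}$. If that support is empty, put $S_i=\{1\}$ and $q_{i1}=1$. With $\varphi_i=\alpha e_i+\beta v_i$, we have on $U\oplus V$
$$B/\lambda'=\sum_i\Big(\sum_jz_{ij}\Big)\varphi_i\otimes\varphi_i+\Gamma.$$
The Tikhonov estimator equals $g_\xi-u+f_\varepsilon$, where $u=\lambda'B_{\lambda'}^{-1}g_\xi$ and $f_\varepsilon$ is linear in the noise.

We use the following consequence of the Paley–Zygmund inequality. A nonnegative quadratic form in independent signs or standard Gaussians is at least half its mean with probability at least $1/12$.

In case 1, $\mathbb E\|f_\varepsilon\|_n^2=\frac1n\operatorname{tr}(B^2B_{\lambda'}^{-2})\ge D/(8n)$. So $\|f_\varepsilon\|_\rho^2\gtrsim\lambda^{2r-b\epsilon}$ with probability at least $1/12$.

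In case 2, write $g_\xi-u=(B/\lambda')u=\sum_i\sigma_i\varphi_i+\Gamma u$ with some $\sigma\in\mathbb R^d$. The components of $u$ in $U$ and $V$ are then $\sum_i(\kappa\xi_i-\alpha\sigma_i)e_i$ and $-\beta F\sigma$. Since $\beta\le\alpha$,
$$\frac{\beta\kappa}\alpha\|F\xi\|_n\le\|\beta F\sigma\|_n+\|F\|\,\|\kappa\xi-\alpha\sigma\|_2\le11\|u\|_\rho.$$
With probability at least $1/12$ we have $\|F\xi\|_n^2\gtrsim d^2/M\ge d/D$. On that event,
$$\|u\|_\rho^2\gtrsim D^{-1/b}d^{-\gamma/b}\asymp\lambda^{2r-\epsilon}.$$

For at least one choice of sign, $\|{\pm f_\varepsilon}-u\|_\rho\ge\max\{\|u\|_\rho,\|f_\varepsilon\|_\rho\}$. By symmetry of the noise, in both cases the squared error is $\gtrsim\lambda^{2r-b\epsilon}$ with conditional probability at least $1/24$.

For large $n$ the unconditional probability is at least $1/25$, so the same holds for some fixed $\xi$. Any $\epsilon'<b\epsilon/(4r+2b)$ proves the theorem. ∎

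### A.2 Appendix II

**Proposition A.5** (Löwner–Heinz; Aleksandrov and Peller, 2010; Blanchard and Mücke, 2018). Let $X,Y$ be positive invertible operators.

(a) If $Y\preceq cX$ and $0\le s\le\frac12$, then $\|X^{-s}Y^s\|\le c^s$.

(b) If $s\ge1$ and $\|X\|,\|Y\|\le2$, then $\|X^s-Y^s\|\le C_s\|X-Y\|$.

The next result is a sparsification theorem in the line of Batson et al. (2012). Versions with linear constraints, in terms of dimension or rank, are due to Lau et al. (2024) and Friedland (2026). A stable rank version without constraints is due to Cohen et al. (2016). We need the constraints and the trace bound together. Our proof adapts the partial coloring scheme of Reis and Rothvoss (2020) and the walk of Lau et al. to a dimension-free potential.

**Proposition A.6.** Let $T$ be a bounded operator from $\mathcal Y^n$ to a Hilbert space with $\|TAT^*\|\le1$ and $\operatorname{tr}(TAT^*)\le\tau$, where $\tau\ge1$. Let $k\ge5000^2\tau$ be an integer, and prescribe at most $k$ homogeneous scalar linear equations for $\Delta$. Then some probability vector $w$ satisfies these equations, and
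$$M(w)\le64k,\qquad\|T\Delta T^*\|\le5000\sqrt{\tau/k}.$$

*Proof.* Put $H^{(a)}=TG^{(a)}T^*$, and work on the finite-dimensional sum of their ranges. Let $X(w)=\sum_a(w_a-\frac1N)H^{(a)}$ and $\epsilon=\sqrt{\tau/k}$. We start from the uniform weights and preserve $k+2$ equations: the prescribed ones, $\sum_aw_a=1$, and $\operatorname{tr}X(w)=0$.

*The potential.* For $u>\|X\|$ put $R_\pm=(I\mp X/u)^{-1}\succeq\frac12I$, and define
$$\Psi(X)=\min_{u\ge\epsilon,\ u>\|X\|}\Big\{u+\frac u{2\tau}\operatorname{tr}(R_++R_--2I)\Big\}.$$
In terms of the eigenvalues $z_i$ of $X/u$, the expression in braces is $u+\frac u\tau\sum_iz_i^2/(1-z_i^2)$. Hence the minimum is attained, $\|X\|\le\Psi(X)$, and $\Psi(0)=\epsilon$.

At the minimizer, the derivative in $u$ is nonnegative. This says that
$$\|R_+-I\|_{HS}^2+\|R_--I\|_{HS}^2=2\sum_i\frac{z_i^2(1+z_i^2)}{(1-z_i^2)^2}\le2\tau.\tag{A.6}$$

*One stage.* Suppose the current weights $\bar w$ have $m>64k$ nonzero entries and $\Psi(X(\bar w))\le1$. Then $\sum_a\bar w_aH^{(a)}$ has norm at most $2$ and trace at most $\tau$.

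We consider weights $w_a=\bar w_a(1+\xi_a)$ with $\xi\in[-1,1]^m$ and $\sum_a\xi_a=0$, starting from $\xi=0$. Call $a$ *free* if $|\xi_a|<1$. While more than $m/4$ indices are free, we take the following step.

Let $u$ and $R_\pm$ belong to the minimizer at the current $X=X(w)$, and put $h_a=\operatorname{tr}((R_+^2+R_-^2)H^{(a)})$. From $R^2\preceq2I+2(R-I)^2$ and (A.6),
$$\sum_a\bar w_ah_a\le4\tau+8\tau=12\tau.$$
Hence the set $S$ of free indices with $\bar w_ah_a\le96\tau/m$ has more than $m/8$ elements.

For $v\in\mathbb R^S$ define
$$H_v=\sum_av_a\bar w_aH^{(a)},\qquad q(v)=\sum_\pm\operatorname{tr}(R_\pm H_vR_\pm H_vR_\pm).$$
The form $q$ is nonnegative. Since $R_\pm\preceq2R_\pm^2$, its diagonal entries are at most
$$\bar w_a^2\sum_\pm\operatorname{tr}(R_\pm^2H^{(a)})\operatorname{tr}(R_\pm H^{(a)})\le2(\bar w_ah_a)^2.$$
The directions $v$ that preserve our $k+2$ equations and have $\sum_av_a=0$ form a subspace of dimension at least $|S|-k-3\ge|S|/2$. Comparing with the trace of $q$, this subspace contains a unit vector $v$ with $q(v)\le4(96\tau/m)^2$.

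We have $\|R_\pm^{1/2}H_vR_\pm^{1/2}\|\le2\sum_a\bar w_ah_a\le24\tau$. Let $|s|\le s_0:=\epsilon/(48\tau)$. Then the inequality $(1-z)^{-1}\le1+z+2z^2$, valid for $|z|\le\frac12$, applies to $\pm sR_\pm^{1/2}H_vR_\pm^{1/2}/u$. Keeping $u$ fixed, we obtain
$$\Psi(X+sH_v)\le\Psi(X)+Ls+\frac{s^2q(v)}{\tau u}\le\Psi(X)+Ls+c_ms^2,\qquad c_m=\frac{4\cdot96^2\,\tau}{\epsilon m^2},$$
where $L$ does not depend on $s$.

Let $\Phi(\xi)=\Psi(X(w))-2c_m\|\xi\|_2^2$. Replacing $v$ by $-v$ if necessary, we get
$$\Phi(\xi+sv)\le\Phi(\xi)-c_ms^2\qquad\text{for }0\le s\le s_0.$$
Move until $s=s_0$ or until a further coordinate reaches $\pm1$. Since $-2c_mm\le\Phi\le1$ throughout, the stage ends after at most $m+(1+2c_mm)/(c_ms_0^2)$ steps. This number is polynomial in $N$.

At the end of the stage, at most $m/4$ indices are free and $\sum_a\xi_a=0$. So at least $m/4$ coordinates equal $-1$, and the support has size at most $3m/4$. Meanwhile $\Psi$ has grown by at most $2c_mm$.

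*Summation.* Repeat the stage until the support has size at most $64k$. The values of $1/m$ sum to at most $1/(16k)$ over all stages. Thus after each stage,
$$\Psi\le\epsilon+\frac{8\cdot96^2\,\tau}{16\,\epsilon k}=4609\,\epsilon\le1.$$
This justifies the next stage and proves the claim. ∎

With fixed rules for breaking ties, the construction is measurable in its inputs.

### A.3 Appendix III

**Proposition A.7** (standard inequalities).

(a) *Bernstein.* If $\xi_1,\dots,\xi_m\in[0,U]$ are i.i.d., then with probability at least $1-\delta$,
$$\frac1m\sum_i\xi_i\le2\,\mathbb E\xi_1+\frac{2U\log(1/\delta)}m.$$

(b) *Operator Bernstein* (see Lin and Cevher, 2018). Let $Z_1,\dots,Z_m$ be i.i.d. centered self-adjoint Hilbert–Schmidt operators. Suppose $\|Z_1\|\le U$ and $\mathbb EZ_1^2\preceq V$, with $V$ of trace class. Then with probability at least $1-\delta$,
$$\Big\|\frac1m\sum_iZ_i\Big\|\le\frac{2U\beta}{3m}+\sqrt{\frac{2\|V\|\beta}m},\qquad\beta=\log\frac{4\operatorname{tr}V}{\|V\|\delta}.$$

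(c) *Hilbert-valued sums* (Pinelis and Sakhanenko, 1986; Pinelis, 1994). Let $\xi_1,\dots,\xi_m$ be independent and centered.

- If $\sum_i\mathbb E\|\xi_i\|^l\le\frac12l!V^2U^{l-2}$ for all $l\ge2$, then $\mathbb P(\|\sum_i\xi_i\|\ge t)\le2e^{-t^2/(2V^2+2Ut)}$.
- If $\|\xi_i\|\le U$, then $\mathbb P(\|\sum_i\xi_i\|\ge t)\le2e^{-t^2/(2mU^2)}$.

**Proposition A.8.** Let $\widehat X$ be the average of $m\ge C_0\ell/\mu$ i.i.d. positive operators $X^{(i)}$ with trace at most $1$ and mean $X$. With probability at least $1-\delta$, the following hold for all $t\in[\mu,1]$ and $s\in[-\frac12,r]$:

(i) $\|X_t^{-1/2}(\widehat X-X)X_t^{-1/2}\|\le\frac12\sqrt{\mu/t}$;

(ii) $\mathcal N_{\widehat X}(t)\le8\mathcal N_X(t)+2$;

(iii) $\|\widehat X_\lambda^{-s}X_\lambda^s\|\le C_s$.

*Proof.* Consider the at most $1+\log_2n$ points $t=2^j\mu\le1$. At each of them, apply Proposition A.7(b) to $X_t^{-1/2}(X^{(i)}-X)X_t^{-1/2}$. Take $U=1/t$ and $V=t^{-1}(XX_t^{-1}+e\otimes e)$ for a unit vector $e$. Then $\|V\|\le2/t$ and $\operatorname{tr}V/\|V\|\le1+n$. Also apply Proposition A.7(a) to $\operatorname{tr}(X_t^{-1}X^{(i)})\le1/t$.

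For large $C_0$, a union bound gives, at all these points, (i) with $\frac14$ in place of $\frac12$ and $\operatorname{tr}(X_t^{-1}\widehat X)\le2\mathcal N_X(t)+1$. Since $\widehat X_t\succeq\frac12X_t$, also $\mathcal N_{\widehat X}(t)\le4\mathcal N_X(t)+2$ there.

The left sides of (i) and (ii) are nonincreasing in $t$, and $\mathcal N_X(t/2)\le2\mathcal N_X(t)$. This proves (i) and (ii).

For $|s|\le\frac12$, (iii) follows from $\frac12X_\lambda\preceq\widehat X_\lambda\preceq\frac32X_\lambda$ and Proposition A.5(a).

Let $\frac12<s\le r$. Then $\sqrt\mu=\lambda^r\le\lambda^s$, so it suffices to show $\|\widehat X_\lambda^s-X_\lambda^s\|\le C_s\sqrt\mu$. By (i) at $t=1$, we have $\|\widehat X-X\|\le\sqrt\mu$. For $s\ge1$, Proposition A.5(b) now applies. For $\frac12<s<1$, use
$$\widehat X_\lambda^s-X_\lambda^s=\frac{\sin\pi s}\pi\int_0^\infty t^s\,\widehat X_{\lambda+t}^{-1}(\widehat X-X)X_{\lambda+t}^{-1}\,dt.$$
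By (i) and $\|\widehat X-X\|\le\sqrt\mu$, the integrand has norm at most $\sqrt\mu\,t^s\min\{t^{-3/2},t^{-2}\}$. This is integrable. ∎

**Proposition A.9.** If $w$ is a function of the pool and the inputs, then with probability at least $1-\delta$,
$$\|B^{1/2}B_\lambda^{-1/2}\varepsilon\|_n\lesssim\Lambda\sqrt{(\mathcal N_B(\lambda)+1)/n}.$$

*Proof.* Condition on the pool and the inputs. Let $K_{w,x}:\mathcal Y\to\mathcal H_w$ be the adjoint of evaluation at $x$, and put $E_j=(\widehat\Sigma_w+\lambda)^{-1/2}K_{w,x_j}$. The left side equals $\|\frac1n\sum_jE_j\varepsilon_j\|_{\mathcal H_w}$. We have
$$\|E_j\|\le\lambda^{-1/2},\qquad\sum_j\|E_j\|^2\le n\mathcal N_B(\lambda),\qquad\mathbb E\|\varepsilon_j\|^l\le\tfrac12l!(2Z)^{l-2}(2Q)^2.$$
Apply Proposition A.7(c) with $V^2=4Q^2n\mathcal N_B(\lambda)$ and $U=2Z\lambda^{-1/2}$, and use $n\lambda\ge1$. ∎

The last result holds uniformly over all weights, which allows us to use the same sample for thinning and for training. Its proof uses the sampling argument of Schapire et al. (1998).

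**Proposition A.10.** There is an absolute constant $C$ such that, with probability at least $1-\delta$, every $f=\sum_{a,i}c_{a,i}\varphi_a^{(i)}$ satisfies
$$\|f\|_\rho^2\le96\|\bar f\|_n^2+C\,\frac{\ell^3}n\,\|c\|_1^2.$$

*Proof.* Condition on the pool, and let $\hat\rho$ be the empirical measure of the inputs. For $0\le j\le J=\lceil\log_2n\rceil$, put $\tau_j=2^{-j}$ and $m_j=\lceil8\tau_j^{-2}\log(2n)\rceil$. Let $\mathcal F_j$ be the set of averages of $m_j$ functions from $\{\pm\varphi_a^{(i)}\}$. Then $|\mathcal F_j|\le(2np)^{m_j}$.

By Chernoff's bound, a fixed set $E$ satisfies $\rho_X(E)\le2\hat\rho(E)+8u/n$ with probability at least $1-e^{-u}$. By a union bound, with probability at least $1-\delta$, all $j$ and all $\tilde f\in\mathcal F_j$ satisfy
$$\rho_X(\|\tilde f\|>2\tau_j)\le2\hat\rho(\|\tilde f\|>2\tau_j)+\frac{C\ell^2}{n\tau_j^2}.\tag{A.7}$$

By homogeneity, assume $\|c\|_1=1$. Then $f$ is a convex combination of the $\pm\varphi_a^{(i)}$. Let $\tilde f$ be the average of $m_j$ independent draws from this combination. By Proposition A.7(c), $\mathbb P(\|\tilde f(x)-f(x)\|\ge\tau_j)\le1/n$ for every $x$. Averaging (A.7) over $\tilde f$ gives
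$$\rho_X(\|f\|>3\tau_j)\le2\hat\rho(\|f\|>\tau_j)+\frac3n+\frac{C\ell^2}{n\tau_j^2}.$$

Finally, every $z\in[0,1]$ satisfies
$$z^2\le9\tau_J^2+36\sum_j\tau_j^2\mathbf 1_{z>3\tau_j},\qquad\sum_j\tau_j^2\mathbf 1_{z>\tau_j}\le\tfrac43z^2.$$
Take $z=\|f(x)\|$, and integrate the first inequality against $\rho_X$ and the second against $\hat\rho$. Combining them with the previous display proves the claim. ∎
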